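# Quality Control for Collecting Privacy-Preserving Data from Large Populations with Unknown Privacy Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how an untrusted principal can buy locally differentially private bits of a prescribed quality without knowing what privacy costs the individuals. Wang, Ying and Zhang made randomized response with parameter ε a Nash equilibrium, given the exact marginal cost shared by all individuals. We remove this requirement for large populations whose N bits are correlated and conditionally i.i.d. under a known prior. Our mechanism keeps nonnegative payments and a single round of one-bit reports.**

**If the principal guesses the marginal cost correctly, ε-randomized response is a strict equilibrium. For heterogeneous, private convex costs that are independent of the data, with marginal costs between 1/N and N on [ε/2, 2ε], the same mechanism has a possibly mixed equilibrium whose average quality tends to the target. Whatever the costs, every equilibrium either approaches the target, up to a reflection, or pays at most 1/N in total. For regular priors, such as finitely supported and Beta priors, the error is O(ln²N/√N). When the range of the latent parameter is symmetric about 1/2, the constructed equilibria pay each informative individual asymptotically the minimum needed by a principal who knows her cost.**

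## I. Introduction

When people do not trust the collector of their data, they can protect themselves by adding noise before they report. The collector, called the *principal*, cannot observe how much noise was added, although her estimates depend on it. Wang, Ying and Zhang [1] showed that payments can control this noise. Their main theorem gives a mechanism under which it is a Nash equilibrium for everyone to flip her private bit with probability $1/(e^\epsilon+1)$.

That mechanism is scaled by $g'(\epsilon)$, where $g$ is a privacy cost function shared by all individuals and known to the principal. The scaling is delicate. In the example of Section IV-B, a true cost 6% above the assumed one destroys every informative symmetric randomized response equilibrium. In the same example, the individuals earn the largest possible payment by all reporting 1. Can quality be controlled when the costs are unknown, without paying for useless reports?

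In this paper we answer this question for large populations with conditionally i.i.d. bits. We make the reward for agreeing with the others a high power of the strength of their agreement. A small change in data quality then changes the incentive by a polynomial factor, so the incentive meets the unknown marginal cost close to the target. When agreement is stronger than the target quality could produce, we reward dissent instead.

Theorem 1 recovers the conclusion of [1, Theorem 1] in this setting, and extends it, with vanishing error, to unknown and heterogeneous costs in a polynomially wide range. Theorem 2 describes all equilibria, including asymmetric and mixed ones. Theorem 3 bounds the payment. Proposition 2 shows that some error and some restriction on the prior are unavoidable.

## II. Related Work

The closest work is [1] and its sequel [2]. For a two-state prior, [2] determines the minimum payment asymptotically. It also discusses heterogeneous costs, but the cost functions are public. Akbay, Wang and Zhang [3] add social learning and note that uninformative equilibria remain. Unknown valuations of privacy are treated in [4], using negative payments and a prior on the valuations. Private costs also appear in [5], [6], where the principal is trusted, and in [7], where users report their privacy sensitivities.

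For costly effort, Liu and Chen [8], [9] learn the reward level through repeated interaction when the cost distribution is unknown. Our mechanism has one round and receives no cost reports.

Scoring a report against other reports is the peer prediction method [10]. Two ideas that we use come from Jurca and Faltings [11]: rewards are cheapest when placed on extreme reference reports, and penalizing unanimity removes conformist equilibria. They study pure strategies without privacy costs. Kong, Ligett and Schoenebeck [12] make truth-telling the best-paid equilibrium for suitable binary priors. Our target is an interior noise level, which has to balance a marginal cost that the designer does not know. The form of best responses in Lemma 3 is essentially [2, Lemma 1]; see also [13]. Proposition 1 adapts the lower bounds of [1], [2].

## III. Model

There are $N$ players. Given a nonconstant random variable $\Theta\in[0,1]$, their private bits $S_1,\dots,S_N$ are i.i.d. Bernoulli($\Theta$). The law of $\Theta$, called the *prior*, is public and does not depend on $N$. By de Finetti's theorem, these are exactly the distributions of [1] that extend to arbitrarily large populations.

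Let $Z_i=2S_i-1$ and $M=2\Theta-1$. Let $m_-<m_+$ be the endpoints of the support of $M$, and let $m^*=\max|m_\pm|$. We call the prior

- *two-sided* if $m_-<0<m_+$;
- *two-state* if $M\in\{-m^*,m^*\}$, which is the model of [2];
- *regular* if $\mathbb P(|M-m_\pm|\le x)\ge x^d$ for some $d$, both signs, and all small $x>0$.

Player $i$ reports 1, reports 0, or abstains, which we encode as $Y_i=1,-1,0$. A strategy is a randomized map from her bit to her report. Its *privacy level* is the largest log-ratio of the probabilities of a report under the two values of the bit. A strategy that never abstains satisfies
$$\mathbb E[Y_i\mid Z_i]=b+tZ_i,\qquad |b|+|t|\le1 .$$
We call $b$ its *bias* and $t$ its *quality*. The *$\xi$-strategy* is randomized response [14] with flipping probability $1/(e^\xi+1)$. It has privacy level $\xi$, bias 0 and quality $\tanh(\xi/2)$. The profile in which everyone uses it is $\sigma^\xi$. The principal's target is a fixed $\epsilon>0$, that is, the quality $\tau=\tanh(\epsilon/2)$.

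A nonnegative mechanism maps the reports to nonnegative payments. A player's utility is her expected payment minus $g$ evaluated at her privacy level. As in [1], a cost function $g$ is convex, nondecreasing and continuously differentiable, with $g(0)=0$.

Each player draws her cost function privately from her own finitely supported distribution, independently of the other players and of $(\Theta,S)$. The players know these distributions and the principal does not. A common deterministic cost function is a special case. An *equilibrium* is a Bayesian Nash equilibrium. In a mixed equilibrium, a player draws a strategy at random and bears the cost of the one drawn.

**Definition 1.** A cost function is *moderate* if $1/N\le g'\le N$ on $[\epsilon/2,2\epsilon]$.

Every fixed cost function that is positive on $(0,\infty)$ is moderate for large $N$.

Let $(b_i,t_i)$ be player $i$'s expected bias and quality, and let $(\bar b,\bar t)$ be their average over players.

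**Definition 2.** A profile without abstention is *$x$-calibrated* if $|\bar b|\le x$ and $|\bar t-\tau|\le x$. It is *$x$-reflected* if $|\bar b-\tau(m_++m_-)|\le x$ and $|\bar t+\tau|\le x$.

Given $M$, the mean report is about $\tau M$ in the first case and about $\tau(m_++m_--M)$ in the second.

## IV. A Payment Mechanism for Unknown Costs

The principal fixes any number $\beta>0$ as her guess of $g'(\epsilon)$. The guess need not be right.

The payment mechanism $R$:

1) Each player reports a bit or abstains. Abstaining players receive nothing.
2) For each participant $i$, compute $u_i=\frac1{N-1}\sum_{j\ne i}Y_j-\tau m_0$.
3) Pay her $\Gamma\,(1/Q+2p(u_i))$ if $Y_iu_i>0$, and $\Gamma\,(1/Q+2q(u_i))$ otherwise.

Throughout, $N$ is sufficiently large. Asymptotic notation and positive constants $c,C$ depend only on the prior, $\epsilon$ and $\beta$. In particular, they are uniform over costs and profiles.

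### A. Payment Parameterization

Let $m_0=0$ if the prior is two-sided, and $m_0=(m_++m_-)/2$ otherwise. Put $W=M-m_0$ and $w_\pm=|m_\pm-m_0|$. Let $\lambda=\sqrt N/\ln N$ if the prior is regular, and $\lambda=N^{1/3}$ otherwise. Define
$$\omega_\pm=\mathbb E\big[(|W|/w_\pm)^\lambda;\ \pm W>0\big],\qquad Q=\frac{N^3}{\min(\omega_+,\omega_-)},\qquad \eta=\frac{\ln Q}{\lambda}.$$
The number $\eta$ will be the precision of the mechanism. We have
$$\eta\to0,\qquad \lambda^2\ln Q/N\to0. \tag{1}$$
For a regular prior, $\omega_\pm\ge(1-1/\lambda)^\lambda(w_\pm/\lambda)^d$. Hence $Q$ is polynomially bounded, (1) holds, and $\eta=O(\ln^2N/\sqrt N)$. For other priors, $\omega_\pm^{1/\lambda}\to1$ because $L^\lambda$ norms converge to the essential supremum. Hence $\eta\to0$, and $\lambda^2\ln Q/N=\eta$.

The functions in the mechanism are
$$v(u)=\frac1{\omega_\pm}\Big(\frac{|u|}{\tau w_\pm}\Big)^{\lambda}\ \text{ for }\pm u\ge0,\qquad p=\min\Big(v,\frac{Q^2}{v}\Big),\qquad q=\min\Big(\frac v{Q^5},Q^3\Big),$$
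with $p(0)=0$. Put $f=p+q$ and $h(u)=\operatorname{sgn}(u)(p(u)-q(u))$. A participant then receives $\Gamma(1/Q+f(u_i)+Y_ih(u_i))$. Finally, let
$$\Gamma=\frac{2\beta}{(1-\tau^2)K^*},\qquad K^*=\mathbb E_{\sigma^\epsilon}[Mh(u_1)].$$
Lemma 4 gives $K^*\to m_+-m_-$, so $\Gamma$ tends to a positive constant.

The design rests on the identity
$$\mathbb E[v(s\tau W);\,W>0]=\mathbb E[v(s\tau W);\,W<0]=s^\lambda\qquad(s>0). \tag{2}$$
Near the target, the expected rewards for the two answers grow steeply with the quality and remain equal to each other. Steepness absorbs the unknown cost. Equality keeps players from preferring a constant answer.

### B. Nash Equilibrium

**Theorem 1.** *For every prior in Section III and all sufficiently large $N$, the mechanism $R$ has the following properties.*

*(a) If every cost function satisfies $g'(\epsilon)=\beta$, then $\sigma^\epsilon$ is a strict equilibrium.*

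*(b) If the prior is two-sided and all players have the same moderate cost function, then $\sigma^\xi$ is a strict equilibrium for some $\xi=\epsilon+O(\eta)$.*

*(c) For any cost distributions supported on moderate functions, there is an $O(\eta)$-calibrated equilibrium, possibly mixed.*

*In each of these equilibria every player has utility at least $cN^{-3/2}$.*

*Proof.* See Appendix B. □

**Theorem 2.** *For every prior in Section III, all sufficiently large $N$, and any cost distributions, moderate or not, every equilibrium of $R$ is $O(\eta)$-calibrated, or is $O(\eta)$-reflected, or pays each player at most $N^{-2}$ in expectation.*

*Proof.* See Appendix C. □

Thus every player strictly prefers the equilibria of Theorem 1 to any equilibrium that is neither calibrated nor reflected.

Neither exception in Theorem 2 can be removed in general. If the prior is invariant under flipping all bits, then flipping the input of every strategy preserves equilibria and payments in any mechanism. Also, every mechanism has an uninformative equilibrium: apply Nash's theorem to the data-independent strategies, against which using one's data gains nothing.

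For comparison, let $\Theta$ be uniform. The mechanism of [1], tuned to $g'(\epsilon)=\beta$, pays $6\beta(1+Y_iY_j)/(\tau(1-\tau^2))$, where $j$ is a peer. If the true cost is $k\beta\xi$, the first-order condition for $\sigma^\xi$ with $t=\tanh(\xi/2)>0$ is
$$t(1-t^2)=k\tau(1-\tau^2).$$
For $\epsilon=1$ and $k\ge1.06$, the right side exceeds $2/(3\sqrt3)$, so there is no solution. Theorem 1(b) tolerates every $k\beta\in[1/N,N]$.

### C. Estimation Accuracy

The estimator of $\bar S=\frac1N\sum_iS_i$ used in [1] is $\hat\mu=(1+\bar Y/\tau)/2$. It needs no knowledge of the costs.

**Corollary 1.** *In an $x$-calibrated profile, with probability at least $1-\delta$,*
$$|\hat\mu-\bar S|\le\frac1\tau\Big(x+\sqrt{2\ln(2/\delta)/N}\Big).$$

*Proof.* We have $\hat\mu-\bar S=(\bar Y-\tau\bar Z)/(2\tau)$. Given $M$, the variables $Y_i-\tau Z_i\in[-2,2]$ are independent, and their average has mean $\bar b+(\bar t-\tau)M\in[-2x,2x]$. Apply Hoeffding's inequality. □

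### D. Asymptotic Optimality in Large Populations

For $\xi>0$ and $t=\tanh(\xi/2)$, let
$$V_g(\xi)=\frac{2g'(\xi)}{1-t^2}\Big(\frac1{m^*}+t\Big).$$

**Proposition 1.** *In any nonnegative mechanism, a player with cost $g$ whose best response is the $\xi$-strategy receives at least $V_g(\xi)$ in expectation.*

*Proof.* Write her payment when participating as $F+Y_iH$, where $F\ge|H|$ are functions of the other reports. Her expected payment is $\mathbb EF+t\,\mathbb E[Z_iH]$. Optimality of $t$ gives
$$\mathbb E[Z_iH]=\frac{2g'(\xi)}{1-t^2}. \tag{3}$$
Finally, $\mathbb E[Z_iH]=\mathbb E[MH]\le m^*\mathbb EF$. □

For $m^*=1$ this is the per-player bound $g'(\xi)(e^\xi+1)$ of [1]. For two-state priors it is the bound of [2].

**Theorem 3.** *Let $\rho=(2+|m_++m_-|)/(m_+-m_-)$. Consider a player with cost $g$ who uses the $\xi$-strategy, where $0<\xi<\infty$.*

*(a) In the equilibria constructed for Theorem 1, her expected payment is at most*
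$$(1+o(1))\frac{2g'(\xi)}{1-t^2}(\rho+t).$$
*This equals $(1+o(1))V_g(\xi)$ if $m_-=-m_+$, and is at most $(3+o(1))V_g(\xi)$ for every two-sided prior.*

*(b) For a two-state prior, her expected payment in every equilibrium of $R$ is at most $(1+o(1))V_g(\xi)+N^{-2}$.*

*Proof.* See Appendix D. □

The next result limits what any mechanism in this model can do.

**Proposition 2.** *Let $k>1$. Suppose that a nonnegative mechanism has the equilibrium $\sigma^{\xi_1}$ when all costs are $g(\xi)=\xi$, and $\sigma^{\xi_2}$ when all costs are $g(\xi)=k\xi$, where $\xi_1,\xi_2\in[\epsilon/2,2\epsilon]$. Then $\xi_1\ne\xi_2$. Moreover:*

*(a) Along any sequence of such mechanisms with $k=2$, polynomially bounded payments, and bounded expected payment to each player at $\sigma^{\xi_1}$, we have $|\xi_1-\xi_2|=\Omega(1/\sqrt{N\ln N})$. The constant may depend on these bounds.*

*(b) If the support of $M$ is $\{0,m\}$, then $k\le4\cosh^2\epsilon$.*

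*(c) For each $N\ge2$ there is a symmetric, pairwise correlated distribution of the bits, outside our model, under which $t_j=\tanh(\xi_j/2)$ must satisfy $t_2(1-t_2^2)=k\,t_1(1-t_1^2)$.*

*Proof.* See Appendix E. □

For regular two-sided priors, $R$ satisfies the hypotheses of (a). The precision in Theorem 1(b) is therefore optimal in that class up to a factor $O(\ln^{5/2}N)$. By (b) and (c), Theorem 1(b) cannot be extended to all one-sided priors, or to all distributions allowed in [1].

## V. Conclusion

For large populations with conditionally i.i.d. bits, knowledge of the prior suffices to control average data quality over a polynomially wide range of unknown privacy costs. Up to reflection, equilibria that miss the target cost the principal almost nothing.

The guarantees are asymptotic, and the mechanism uses large prizes that rely on risk neutrality. We do not show that learning dynamics reach the constructed equilibria. Outside the two-state case, our payment bound does not cover the other calibrated or reflected equilibria. Unknown costs that are correlated with the data remain a direction for future work.

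## Appendix A: Preliminary Estimates

The definitions give $p\le Q$, $q\le Q^3$, $|h|\le f\le2v$, and
$$p>1/Q\ \Rightarrow\ Q^{-1}<v<Q^3,\qquad q>1/Q\ \Rightarrow\ v>Q^4. \tag{4}$$
For fixed $k$, the two points where $v=Q^k$ are $x_\pm(k)=\pm\tau w_\pm(\omega_\pm Q^k)^{1/\lambda}$. Since $1/Q\le\omega_\pm\le1$ and $Q^{1/\lambda}=e^\eta$,
$$x_\pm(k)=\pm\tau w_\pm+O(\eta),\qquad |x_\pm(k+\tfrac12)-x_\pm(k)|\ge c\eta. \tag{5}$$
Also, $N^3/Q\le\omega_\pm\le\mathbb P(\pm W\ge e^{-\eta}w_\pm)+1/Q$ and $w_\pm\le2$. Hence
$$\mathbb P(|M-m_\pm|\le2\eta)\ge1/Q. \tag{6}$$

**Lemma 1.** *If $\phi\in\{f,h\}$ and $|u-u'|\le x\le1/\lambda$, then $|\phi(u')-\phi(u)|\le C\lambda x f(u)+1/Q$.*

*Proof.* Suppose $u\in[-\tau w_-/2,\tau w_+/2]$. Then $v(u)$ and $v(u')$ are at most $Q(2/3)^\lambda\le1/(4Q)$, because $Q=e^{\eta\lambda}$ and $\eta\to0$. The claim follows from $|\phi|\le2v$. Otherwise $u$ and $u'$ have the same sign, and $|\ln v(u')-\ln v(u)|\le C\lambda x$. The claim follows because $\ln p$ and $\ln q$ are 1-Lipschitz functions of $\ln v$. □

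For a profile without abstention, define
$$\bar u=\bar Y-\tau m_0,\qquad U=\mathbb E[\bar u\mid M]=\bar b+\bar tM-\tau m_0,\qquad \gamma=8\sqrt{\ln Q/N}.$$
Note that $|u_i-\bar u|\le2/N$. By (1), $\lambda\gamma\to0$, so $\gamma=o(\eta)$.

**Lemma 2.** *Let $\hat u\in\{\bar u,u_1,\dots,u_N\}$ and $\phi\in\{f,h\}$. Then $\mathbb P(|\hat u-U|>\gamma)\le2Q^{-8}$, and*
$$\mathbb E|\phi(\hat u)-\phi(U)|\le o(1)\,\mathbb Ef(U)+2/Q.$$

*Proof.* Given $M$, the reports are independent. Hoeffding's inequality gives $\mathbb P(|\bar u-U|>\gamma/2)\le2e^{-N\gamma^2/8}=2Q^{-8}$, and $2/N\le\gamma/2$. Apply Lemma 1 where $|\hat u-U|\le\gamma$. The remaining event contributes at most $8Q^{-5}$. □

Abstention is never part of a best response. Replacing it by the report 1 strictly raises the payment and, being post-processing, does not raise the privacy level.

Given $M$, player $i$'s bit is independent of $u_i$. A strategy $(b,t)$ therefore earns her $\Gamma(B_i+a_ib+K_it)$, where
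$$B_i=1/Q+\mathbb Ef(u_i),\qquad a_i=\mathbb Eh(u_i),\qquad K_i=\mathbb E[Mh(u_i)].$$
These numbers depend continuously on $(b_j,t_j)_{j\ne i}$, and $B_i\ge|K_i|$.

For a cost function $g\not\equiv0$, put $G(t)=g(2\operatorname{artanh}t)/\Gamma$ on $[0,1)$. With $t=\tanh(\xi/2)$, its derivative is $G'(t)=2g'(\xi)/(\Gamma(1-t^2))$. This derivative is continuous and nondecreasing, is strictly increasing where positive, and tends to infinity. So for $K>0$, the function $Kt-G(t)$ has a unique maximizer $s_g(K)$, continuous in $K$. Denote the maximum by $G^*(K)$.

**Lemma 3.** *For $K>0$, the largest value of $ab+Kt-(\text{privacy cost})/\Gamma$ is $\max(|a|,G^*(K))$. It is attained by one of the strategies $(1,0)$, $(-1,0)$, $(0,s_g(K))$. If $K=G'(t)$ with $t=\tanh(\xi/2)>0$, and*
$$|a|<Kt\,(1-\xi/\sinh\xi),$$
*then the $\xi$-strategy is the unique maximizer.*

*Proof.* The three strategies have values $a$, $-a$ and $G^*(K)$. A strategy with $|b|<1$ has privacy level $2\operatorname{artanh}s$, where $s=|t|/(1-|b|)$. Its value is at most
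$$|a||b|+(1-|b|)Ks-G(s)\le|a||b|+(1-|b|)G^*(K).$$
This proves the first claim, and shows that $(0,s_g(K))$ is the unique maximizer if $|a|<G^*(K)$. If $K=G'(t)$, then $Kt=g'(\xi)\sinh\xi/\Gamma$. Convexity gives $G(t)\le\xi g'(\xi)/\Gamma$. Thus $G^*(K)\ge Kt(1-\xi/\sinh\xi)$. □

Let $I=[N^{-2/\lambda},N^{2/\lambda}]$. For $r=(r_+,r_-)\in I^2$, let
$$U_r=b(r)+t(r)M-\tau m_0$$
be the affine function of $M$ that equals $\pm\tau w_\pm r_\pm$ at $M=m_\pm$. Since $r_\pm=1+O(\eta)$, we have $b(r)=O(\eta)$ and $t(r)=\tau+O(\eta)$. The point $r=(1,1)$ gives $(b,t)=(0,\tau)$. Define the continuous functions
$$A_\pm(r)=\mathbb E[v(U_r);\ \pm U_r>0],\qquad A=A_++A_-.$$

**Lemma 4.** *If $r_+\ge r_-$, then $A_+\ge r_+^\lambda$ and $A_-\le r_-^\lambda$. The same holds with the signs exchanged. In any profile without abstention that has $(\bar b,\bar t)=(b(r),t(r))$,*
$$B_i=A+o(A),\quad a_i=A_+-A_-+o(A),\quad K_i=m_+A_+-m_-A_-+o(A). \tag{7}$$

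*Proof.* If $r_+\ge r_-$, then $U_r\ge\tau r_+W$ and $U_r\ge\tau r_-W$, as one checks at $M=m_\pm$. Now use (2). The other case is symmetric. In particular $A\ge N^{-2}$, so $1/Q=o(A)$.

We have $v(U_r)\le N^2/\min\omega_\pm\le Q$. Hence $p(U_r)=v(U_r)$ and $q(U_r)\le Q^{-4}$, and Lemma 2 gives the first two formulas in (7).

If $U_r>0$ and $v(U_r)\ge1/Q$, then
$$x_+(-1)\le U_r=\tau w_+r_+-t(r)(m_+-M),$$
so $m_+-M=O(\eta)$ by (5). Likewise, $M-m_-=O(\eta)$ if $U_r<0$ and $v(U_r)\ge1/Q$. Thus $\mathbb E[Mh(U_r)]=m_+A_+-m_-A_-+O(\eta A+1/Q)$, and Lemma 2 gives the third formula. □

## Appendix B: Proof of Theorem 1

**(a)** At $\sigma^\epsilon$ we have $A_\pm=1$, so $a_i=o(1)$. The choice of $\Gamma$ gives $K_i=K^*=G'(\tau)$. Lemma 3 applies.

**(b)** Here $m_0=0$. For $s\in I$, the profile $\sigma^\xi$ of quality $\tau s$ corresponds to $r=(s,s)$. By (2) and (7),
$$K_i=(1+o(1))(m_+-m_-)s^\lambda,\qquad a_i=o(K_i).$$
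As $s$ crosses $I$, the common value $K_i$ moves continuously from $O(N^{-2})$ to $\Omega(N^2)$. Moderation gives $c/N\le G'(\tau s)\le CN$. So $K_i=G'(\tau s)$ for some $s\in I$, and Lemma 3 applies. At this point $\xi=\epsilon+O(\eta)$.

**(c)** Let $\tau_-=\tanh(\epsilon/4)$ and $\tau_+=\tanh\epsilon$. Every moderate cost satisfies
$$G'(\tau_-)\ge c/N,\qquad G(\tau_+)\le G'(\tau_+)\le CN. \tag{8}$$
Fix $\kappa\in(\tau,\tau_+)$, and then $\nu\in(0,1)$ so small that
$$\kappa_1:=\frac{\kappa-\nu}{1+\nu}>\tau,\qquad \frac{\kappa+\nu}{1-\nu}<\tau_+.$$

We construct a fixed point in the variables
$$r\in I^2,\qquad \alpha\in[-\kappa,\kappa],\qquad K\in[N^{-3/2},N^{3/2}],\qquad (b_i,t_i)_{i\le N}\ \text{ with } |b_i|+|t_i|\le1.$$
The pair $(\alpha K,K)$ is a trial value for $(a_i,K_i)$. Put
$$A^\circ_\pm=\frac{K(1-m_\mp\alpha)}{m_+-m_-}.$$
Then $A^\circ_+-A^\circ_-=\alpha K$ and $m_+A^\circ_+-m_-A^\circ_-=K$. Also $cK\le A_\pm^\circ\le CK$, so $N^{-2}<A^\circ_\pm<N^2$.

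Let $(\tilde a_i,\tilde K_i)$ be the projection of the true pair $(a_i,K_i)$ onto the square with center $(\alpha K,K)$ and half-width $\nu K$. Define a correspondence as follows.

- The new $r'_\pm$ maximizes $r'_\pm\,(A^\circ_\pm-A_\pm(r))$ over $I$.
- The new $\alpha'$ maximizes $\alpha'\,(b(r)-\bar b)$ over its interval.
- The new $K'$ maximizes $K'\,(t(r)-\bar t)$ over its interval.
- The new $(b_i',t_i')$ is any mean obtained when each cost type of player $i$ mixes over those of the three strategies in Lemma 3 that are optimal at $(\tilde a_i,\tilde K_i)$.

The domain is compact and convex, the values are nonempty and convex, and the graph is closed. Kakutani's theorem gives a fixed point. We check four properties of it.

*Step 1: $\bar t=t(r)$.* If $\bar t>t(r)$, then $K=N^{-3/2}$. By (8), every $s_g(\tilde K_i)\le\tau_-$. Hence $\bar t\le\tau_-<t(r)$, a contradiction.

If $\bar t<t(r)$, then $K=N^{3/2}$. By (8), $s_g(\tilde K_i)\ge\tau_+$ and
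$$G^*(\tilde K_i)\ge(\tau_+-o(1))\tilde K_i>|\tilde a_i|.$$
No one reports a constant, so $\bar t\ge\tau_+>t(r)$, again a contradiction.

*Step 2: $\bar b=b(r)$.* If $\bar b<b(r)$, then $\alpha=\kappa$, so $\tilde a_i\ge\kappa_1\tilde K_i>0$. No one uses $(-1,0)$. The average probability of $(1,0)$ is therefore $\bar b<b(r)=O(\eta)$. Whenever $(0,s_g(\tilde K_i))$ is used,
$$\tilde K_i\,s_g(\tilde K_i)\ge G^*(\tilde K_i)\ge\tilde a_i,$$
so its quality is at least $\kappa_1$. Thus $\bar t\ge(1-O(\eta))\kappa_1>t(r)$, contrary to Step 1. The case $\bar b>b(r)$ is symmetric.

*Step 3: $A_\pm(r)=A^\circ_\pm$.* If $A_+(r)<A^\circ_+$, then $r_+=N^{2/\lambda}\ge r_-$, and Lemma 4 gives $A_+(r)\ge N^2$. If $A_+(r)>A^\circ_+$, then $r_+=N^{-2/\lambda}\le r_-$, and Lemma 4 gives $A_+(r)\le N^{-2}$. Both contradict the range of $A^\circ_+$. The same argument applies to $A_-$.

*Step 4: the projections change nothing.* By Steps 1–3 and (7), $a_i=\alpha K+o(K)$ and $K_i=K+o(K)$. So $(\tilde a_i,\tilde K_i)=(a_i,K_i)$.

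Every type therefore plays true best responses. By Steps 1 and 2, this equilibrium is $O(\eta)$-calibrated.

In all three parts $K_i\ge cN^{-3/2}$. Reporting a fair coin gives utility $\Gamma B_i\ge\Gamma K_i$, which proves the utility bound. □

## Appendix C: Proof of Theorem 2

Fix an equilibrium. No one abstains. Constant reports have no privacy cost, so each player is paid at least what either constant would earn her. Hence $\mathbb E[(Y_i-y)h(u_i)]\ge0$ for $y=\pm1$, and so for every $y\in[-1,1]$.

Average this inequality over $i$, and use Lemma 1 to replace $u_i$ by $\bar u$. Let $\Phi=\mathbb Ef(\bar u)$. Since $\lambda/N=o(\eta)$ by (1), we obtain
$$\mathbb E[(\bar u-x)h(\bar u)]\ge-o(\eta)\,\Phi-2/Q\qquad\text{whenever }|x+\tau m_0|\le1. \tag{9}$$
Let $U_{\min}$ and $U_{\max}$ be the extreme values of $U$ on the support of $M$.

*Step 1: the range of $U$ cannot overshoot.* With $x=0$, the left side of (9) is $\mathbb E[|\bar u|(p-q)(\bar u)]$. We have $|\bar u|\le2$. By (4) and (5), $|\bar u|\ge c$ wherever $q(\bar u)>1/Q$. Therefore
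$$\mathbb Eq(\bar u)\le C\big(\mathbb Ep(\bar u)+1/Q\big)=O(Q).$$
Thus $\Phi=O(Q)$, and $\mathbb Ef(U)=O(Q)$ by Lemma 2.

Suppose $U_{\max}\ge x_+(8)+2\eta$. Since $|\bar t|\le1$, (6) shows that $q(U)=Q^3$ with probability at least $1/Q$. Then $\mathbb Ef(U)\ge Q^2$, a contradiction. The lower side is the same. By (5),
$$U_{\max}\le\tau w_++O(\eta),\qquad U_{\min}\ge-\tau w_--O(\eta). \tag{10}$$

*Step 2: if the range falls short, payments are small.* Suppose $U_{\min}\ge x_-(-1)+\gamma$. Take $x=x_+(7/2)$. This is allowed in (9), because $x+\tau m_0=\tau m_++O(\eta)$.

Consider any $u\in[x_-(-1),2]$. By (4), $p(u)>1/Q$ implies $0<u<x_+(3)$, and $q(u)>1/Q$ implies $u>x_+(4)$. With (5), this gives
$$(u-x)h(u)\le-c\eta f(u)+C/Q.$$
By Lemma 2, $\bar u$ lies in this interval except with probability at most $2Q^{-8}$. Since $f\le2Q^3$,
$$\mathbb E[(\bar u-x)h(\bar u)]\le-c\eta\,\Phi+C/Q.$$
Comparison with (9) gives $\Phi=O(1/(\eta Q))=O(N^{-5/2})$. By Lemma 1, every strategy of player $i$ earns at most
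$$\Gamma\big(1/Q+2\mathbb Ef(u_i)\big)=O(N^{-5/2})\le N^{-2}.$$
If instead $U_{\max}\le x_+(-1)-\gamma$, the same argument works with $x=x_-(7/2)$.

*Step 3: the remaining case.* If neither hypothesis of Step 2 holds, then (5), (10) and $\gamma=o(\eta)$ give $U_{\max}=\tau w_++O(\eta)$ and $U_{\min}=-\tau w_-+O(\eta)$. If $\bar t\ge0$, this says $\bar b+\bar tm_\pm=\tau m_\pm+O(\eta)$, so the profile is $O(\eta)$-calibrated. If $\bar t<0$, it says $\bar b+\bar tm_\pm=\tau m_\mp+O(\eta)$, so the profile is $O(\eta)$-reflected. □

## Appendix D: Proof of Theorem 3

The player receives $\Gamma(B_i+tK_i)$, and $\Gamma K_i=2g'(\xi)/(1-t^2)$ by (3). It remains to bound $B_i$.

**(a)** Formula (7) holds in all the constructed equilibria. The player does not prefer a constant report, so $|a_i|\le K_i$. By (7),
$$\frac{m_+-m_-}{2}\,A\,(1+o(1))=K_i-\frac{m_++m_-}{2}\,a_i\le\Big(1+\frac{|m_++m_-|}{2}\Big)K_i.$$
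Thus $B_i\le(1+o(1))\rho K_i$. If $m_-=-m_+$, then $\rho=1/m^*$. For a two-sided prior, $|m_++m_-|\le1$ and $m_+-m_-\ge m^*$, so $\rho\le3/m^*$.

**(b)** In the case of Step 2 of Appendix C, every strategy earns at most $N^{-2}$. Otherwise $U$ takes the two values $U_{\max}=\tau m^*+O(\eta)$ and $U_{\min}=-\tau m^*+O(\eta)$, each with probability bounded away from zero.

Write $\mathcal E$ for any nonnegative term of size $o(1)\mathbb Ef(U)+O(1/Q)$. Inequality (9), Lemma 2 and $\mathbb E[\bar u\mid M]=U$ give $\mathbb E[(U-x)h(U)]\ge-\mathcal E$ for $|x|\le1$. Taking $x=U_{\min}$ and $x=U_{\max}$ shows that $q-p\le\mathcal E$ at both values of $U$. Since $\min(p,q)\le1/Q$ by (4), we get $\mathbb Eq(U)\le\mathcal E$. Therefore
$$|K_i|\ge m^*\,\big|\mathbb E(p-q)(U)\big|-\mathcal E\ge m^*\,\mathbb Ef(U)-\mathcal E.$$
Lemma 2 now gives $B_i\le(1+o(1))K_i/m^*+O(1/Q)$. □

## Appendix E: Proof of Proposition 2

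Write player 1's payment as $F+Y_1H$, with $F\ge|H|$. For $j=1,2$, let $\mathbb E_j$ denote expectation under $\sigma^{\xi_j}$, and put $t_j=\tanh(\xi_j/2)$ and $L_j=\mathbb E_j[Z_1H]$. By (3), which holds for any distribution of the bits,
$$L_1=\frac2{1-t_1^2},\qquad L_2=\frac{2k}{1-t_2^2}. \tag{11}$$
If $\xi_1=\xi_2$, then $L_1=L_2$, contradicting (11).

**(a)** Suppose $\Delta=|t_1-t_2|=o(1/\sqrt{N\ln N})$ along a subsequence. Let $J$ count the other players whose bits are flipped. The likelihood ratio $\Lambda$ of their flip pattern under the two profiles satisfies
$$|\ln\Lambda|=O\big(\Delta\,|J-\mathbb E_1J|+N\Delta^2\big).$$
So $\Lambda=1+o(1)$ on the event $|J-\mathbb E_1J|\le C'\sqrt{N\ln N}$, for any fixed $C'$.

Note that $|\mathbb E_1J-\mathbb E_2J|=o(\sqrt N)$. For large $C'$, Hoeffding's inequality and the polynomial bound on $H$ show that the complementary event contributes $o(1)$ to each $L_j$. Hence
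$$|L_2-L_1|\le o(1)\,\mathbb E_1|H|+o(1).$$
The expected payment $\mathbb E_1F+t_1L_1$ is bounded and is at least $\mathbb E_1|H|$. So $L_2-L_1\to0$, whereas (11) gives $L_2-L_1\ge2-o(1)$.

**(b)** We have $L_j-m\,\mathbb E_jH=-m\,\mathbb E_j[H;\,M=0]$. This does not depend on $j$, since the reports are fair coins when $M=0$. Comparison with constant reports gives $|\mathbb E_jH|\le t_jL_j$. Thus
$$k\le(1-t_2)L_2\le L_2-m\,\mathbb E_2H=L_1-m\,\mathbb E_1H\le2L_1\le4\cosh^2\epsilon.$$

**(c)** Let $\mathbb P(Z=z)=2^{-N}\big(1+N^{-2}\sum_{i<l}z_iz_l\big)$. Under $\sigma^\xi$ with quality $t$, and for $T\subseteq\{2,\dots,N\}$, the expectation $\mathbb E[Z_1\prod_{i\in T}Y_i]$ equals $t/N^2$ if $|T|=1$ and is zero otherwise. Expanding $H$ in these monomials gives $L_1/t_1=L_2/t_2$. Substitute (11). □

## References

[1] W. Wang, L. Ying, and J. Zhang, "A game-theoretic approach to quality control for collecting privacy-preserving data," in *Proc. Allerton Conf.*, 2015.

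[2] W. Wang, L. Ying, and J. Zhang, "The value of privacy: Strategic data subjects, incentive mechanisms and fundamental limits," arXiv:1603.06870, 2016.

[3] A. B. Akbay, W. Wang, and J. Zhang, "Impact of social learning on privacy-preserving data collection," arXiv:1903.03165, 2019.

[4] W. Wang, L. Ying, and J. Zhang, "Buying data from privacy-aware individuals: The effect of negative payments," in *Proc. WINE*, 2016.

[5] A. Ghosh and A. Roth, "Selling privacy at auction," in *Proc. ACM EC*, 2011.

[6] A. Ghosh, K. Ligett, A. Roth, and G. Schoenebeck, "Buying private data without verification," in *Proc. ACM EC*, 2014.

[7] A. Fallah, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Optimal and differentially private data acquisition: Central and local mechanisms," arXiv:2201.03968, 2022.

[8] Y. Liu and Y. Chen, "Learning to incentivize: Eliciting effort via output agreement," arXiv:1604.04928, 2016.

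[9] Y. Liu and Y. Chen, "Sequential peer prediction: Learning to elicit effort using posted prices," arXiv:1611.09219, 2016.

[10] N. Miller, P. Resnick, and R. Zeckhauser, "Eliciting informative feedback: The peer-prediction method," *Management Science*, vol. 51, no. 9, 2005.

[11] R. Jurca and B. Faltings, "Mechanisms for making crowds truthful," *J. Artificial Intelligence Research*, vol. 34, 2009.

[12] Y. Kong, K. Ligett, and G. Schoenebeck, "Putting peer prediction under the micro(economic)scope and making truth-telling focal," arXiv:1603.07319, 2016.

[13] Y. Chen, O. Sheffet, and S. Vadhan, "Privacy games," in *Proc. WINE*, 2014.

[14] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Stat. Assoc.*, vol. 60, no. 309, 1965.
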